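# A VOLUME LAW FOR CONGESTION IN OPEN PROCESSING NETWORKS

Claude

*Autonomous unpublished manuscript*

Harrison showed that the workload of an open processing network in heavy traffic is described by the optimal solutions of a dual linear program. This paper shows that the volume of that set of solutions governs congestion. We assume that the nominal processing plan is unique and loads every server, that the dual optimal set is bounded, and that the workload covariance matrix $\Gamma$ is nonsingular. Let $d$ be the workload dimension, $\mathcal D$ the pyramid over the dual optimal set, and $\mathcal K$ the set of workloads that can be stored at unit cost. The optimal long-run average linear holding cost of the Brownian model is at least

$$\frac d2\left(\det\Gamma\,\frac{\operatorname{vol}\mathcal D}{\operatorname{vol}\mathcal K}\right)^{1/d},$$

with equality exactly when $\mathcal K$ is a multiple of $\Gamma\mathcal D$. For a Markovian network at load $\rho\uparrow1$, the same number is an asymptotic lower bound on $1-\rho$ times the cost of any policy. Conversely, the best bound of this form over affine sections of $\mathcal D$ determines the optimal Brownian cost to within a factor $O(\log^6\kappa)$, where $\kappa$ bounds the size and conditioning of the model. The lower bounds come from a sharp inequality for the entropy of the workload. A version of it holds at every load, provided that each buffer has external arrivals.

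## Contents

1. Introduction
2. Two polytopes associated with an open network
3. An entropy inequality
4. The volume bound
5. Volume is the only obstruction, up to logarithms
6. Networks at arbitrary load
7. Two examples
8. The grid network of Laws

---

**1. Introduction.** Harrison [14] associates two linear programs with an open processing network. The first says when the network is critically loaded. The optimal solutions of its dual, which are the binding generalized cuts of Kelly and Laws [19, 24], span a space of some dimension $d$. In the Brownian model of the network, the state can then be replaced by a $d$-dimensional workload [16].

When there is a single binding cut $\mu\ge0$, this theory ends in a formula. If $\Sigma$ is the covariance matrix of the flows and $h$ the vector of holding costs, the least average cost at load $\rho$ is predicted to be $(1-\rho)^{-1}$ times

$$\frac{\mu\Sigma\mu'}{2\max_i(\mu_i/h_i)}.\tag{1.1}$$

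This is Kingman's formula for a pooled server. Heavy traffic control with a single binding cut has been studied extensively [9, 15, 32].

With several binding cuts, one faces a singular control problem in a cone, and it has been solved only in special cases. Budhiraja and Ghosh [7] prove convergence to its value for a class of networks with discounted costs. Budhiraja, Conroy and Johnson [6] prove that its value is an asymptotic lower bound on average cost in resource sharing networks. Neither result says how large the value is, and recent work on that question is numerical [2, 3, 31]. The explicit bounds that we know either treat cuts one at a time, adding the results when the cost allows it [11, 25, 30], or use mathematical programs built from quadratic test functions [4, 23]. This paper takes up three questions that remain.

*What replaces* (1.1) *when* $d>1$? Our answer is the quantity

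$$V_0=\frac d2\left(\det\Gamma\,\frac{\operatorname{vol}\mathcal D}{\operatorname{vol}\mathcal K}\right)^{1/d},\tag{1.2}$$

whose ingredients are defined in Section 2. It reduces to (1.1) in the case above. It uses all binding cuts at once, and it does not depend on the choice of workload basis, which is left undetermined in [14]. Under Assumptions 1 and 2 below, Theorem 3 shows that no control of the Brownian model has average cost below $V_0$, and it identifies the cases of equality. The bound also holds asymptotically for the Markovian network itself.

*Can anything other than volume force congestion?* Formula (1.2) alone may be weak, for instance when one buffer is very cheap. However, it can be applied to any affine section of $\mathcal D$ and the matching projection of $\mathcal K$. Theorem 4 shows that the best of these bounds is within a factor $O(\log^6\kappa)$ of the optimal Brownian cost, where $\kappa$ is a condition number. No monotonicity or pathwise solvability is assumed. An example from [14] shows that one logarithm is necessary.

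*How far can the state space be made to collapse?* Theorem 2 gives a lower bound on the entropy of the workload under any control. The bound is attained in the Brownian model of every single-hop network satisfying our assumptions. Theorem 5 dispenses with heavy traffic. For a Markovian single-hop network with positive arrival rates inside its capacity region, it determines the least entropy of the queue lengths to within an absolute constant per buffer.

Sections 7 and 8 give applications. In a critically loaded Jackson network, no policy reduces the geometric mean of the average queue lengths by a factor of more than two. In the $\ell\times\ell$ version of the network of Laws, the optimal heavy traffic population is of order $\ell^2/(1-\rho)$, although no single cut gives more than $1/(1-\rho)$.

The methods have the following sources. Pairing a transport map with the arithmetic–geometric mean inequality is Gromov's proof of the isoperimetric inequality [27], and Cordero-Erausquin [8] used it for logarithmic Sobolev inequalities. For reversible diffusions, Theorem 1 is a form of the general Euclidean logarithmic Sobolev inequality [1, 12]. Our starting observation is that the transport proof tests a distribution only against convex potentials. It therefore applies to every nonanticipating control, and the dual linear program supplies the target measure. Determinants enter stochastic control in a related way in Krylov's estimates [22], and entropy has been used to bound linear-quadratic costs [21]. Volume bounds over projections, matched up to logarithms by Gaussian constructions, appear in static problems of differential privacy [13, 29].

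Two limitations should be stated. Theorem 4 concerns the Brownian model, and we do not translate its control into a policy for the original network. Also, our results on the original network assume Markovian dynamics.

**2. Two polytopes associated with an open network.** There are $m$ buffers, $r$ servers and $n$ activities. The first-order data are an $m\times n$ input–output matrix $R$, a nonnegative $r\times n$ capacity consumption matrix $A$ with no zero column, and an arrival vector $\lambda\ge0$. We write $e$ for a vector of ones, a prime for transposition, and $|\cdot|$ for the Euclidean norm. The available activity rates form the polytope $\mathcal X=\{x\ge0:Ax\le e\}$. The static planning problem and its dual are

$$\min\{\rho: Rx=\lambda,\ Ax\le\rho e,\ x\ge0\},\tag{2.1}$$

$$\max\{\mu\lambda:\mu R\le\pi A,\ \pi e=1,\ \pi\ge0\}.\tag{2.2}$$

ASSUMPTION 1. Problem (2.1) has exactly one solution $(\rho^*,x^*)$, and it satisfies $\rho^*=1$ and $Ax^*=e$.

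In the *Markovian network at load* $\rho$, jobs arrive in independent Poisson streams with rates $\rho\lambda_i$. Activity $j$, run at level $x_j$, changes the vector $Q$ of buffer contents by $v\in\mathbb Z^m$ at rate $x_jr_j(v)$. Each $r_j$ has finite support, and the $j$th column of $R$ is $-\sum_vr_j(v)v$. A policy is a predictable, possibly randomized, process $x(t)\in\mathcal X$ under which $Q$ stays nonnegative. Given $h\in(0,\infty)^m$, let $J(\rho)$ be the infimum over policies and initial states of

$$\limsup_{\tau\to\infty}\frac1\tau E\int_0^\tau h\cdot Q(t)\,dt.$$

We speak of a *queueing network* if each activity has one input buffer, and each of its events takes one job from that buffer and either moves it to another buffer or removes it. If the job is always removed, the network is *single-hop*. In both cases an activity may use several servers.

Let $\mathcal F$ be the set of vectors $\mu$ that occur in optimal solutions of (2.2), and let $d$ be the dimension of its span. Choose a $d\times m$ matrix $M$ whose rows are linearly independent members of $\mathcal F$, and put

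$$\Gamma^j=\sum_vr_j(v)vv',\qquad \Sigma=\operatorname{diag}(\lambda)+\sum_jx_j^*\Gamma^j,\qquad\Gamma=M\Sigma M',\qquad\theta=M\lambda.$$

ASSUMPTION 2. The set $\mathcal F$ is bounded and $\Gamma$ is nonsingular.

Both assumptions are in force except in Sections 3 and 6. Let $\mathcal P$ be the cone of all $y\in\mathbb R^d$ such that $y'M$ is a nonnegative multiple of a member of $\mathcal F$. Its dual cone is $\mathcal C=\{u:y\cdot u\ge0\text{ for all }y\in\mathcal P\}$. The two polytopes in (1.2) are

$$\mathcal D=\{y\in\mathcal P:\theta\cdot y\le1\},\qquad\mathcal K=\{Mz:z\ge0,\ h\cdot z\le1\}.\tag{2.3}$$

Since $\mu\lambda=1$ on $\mathcal F$, the first is the convex hull of $0$ and $\mathcal F$, written in the basis $M$. Both are compact with nonempty interior.

If $M$ is replaced by $TM$ with $T$ invertible, then $\Gamma$, $\mathcal D$ and $\mathcal K$ become $T\Gamma T'$, $(T')^{-1}\mathcal D$ and $T\mathcal K$. Thus (1.2) is unchanged, and we may use any coordinates.

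In the Brownian network of [14], a deviation $\delta\in\mathbb R^n$ from the nominal plan is *permitted* if $A\delta\ge0$ and $\delta_j\le0$ whenever $x_j^*=0$.

PROPOSITION 1. *The set of vectors $MR\delta$, with $\delta$ permitted, is $\mathcal C$.*

PROOF. Both sets are polyhedral cones, so it suffices to compare their duals. Let $\mu=y'M$. By Farkas' lemma, $\mu R\delta\ge0$ for all permitted $\delta$ if and only if some $\pi\ge0$ satisfies $\mu R\le\pi A$, with equality in the columns where $x_j^*>0$. By complementary slackness this holds for $y\in\mathcal P$.

Conversely, the condition gives $\mu\lambda=\pi e$. If $\pi e>0$, then $\mu/(\pi e)\in\mathcal F$. If $\pi e=0$, then $\mu$ is a recession direction of $\mathcal F$, and so $\mu=0$. □

The equivalent workload formulation [14, 16], with $1-\rho$ as the scaling parameter, is therefore

$$W(t)=W(0)+B(t)-\theta t+U(t)\in\mathcal W,\qquad\mathcal W=M\mathbb R_+^m.\tag{2.4}$$

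Here $B$ is a driftless Brownian motion with covariance $\Gamma$ relative to some filtration. The control $U$ is adapted and right-continuous, starts at zero, and has increments in $\mathcal C$. The initial state is known at time zero and has finite mean. The cost rate is

$$\hat h(w)=\min\{h\cdot z:Mz=w,\ z\ge0\},$$

which is the gauge of $\mathcal K$ and is infinite outside $\mathcal W$. Let $V$ be the infimum of $\limsup_\tau\tau^{-1}E\int_0^\tau\hat h(W(t))\,dt$ over all such controls and initial states.

**3. An entropy inequality.** In this section $\Gamma$ is any positive definite $d\times d$ matrix, $\mathcal P$ is any closed convex set with nonempty interior, and $s$ is a continuous convex function on $\mathcal P$.

A *test function* is a smooth convex $\Phi$ on $\mathbb R^d$, with bounded derivatives of orders one to three, whose gradient lies everywhere in $\mathcal P$. A probability law $\nu$ with finite mean is *sustainable* for $(\Gamma,\mathcal P,s)$ if every test function satisfies

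$$\int\left[\tfrac12\operatorname{tr}(\Gamma D^2\Phi)-s(\nabla\Phi)\right]d\nu\le0.\tag{3.1}$$

We write $H(\nu)$ for differential entropy, with $H(\nu)=-\infty$ if $\nu$ has no density.

We shall use the theorem of Brenier and McCann [5, 26]. If $f$ and $g$ are probability densities with finite second moments, there is a closed convex function $\Psi$ whose gradient carries $f$ to $g$. Moreover,

$$f=g(\nabla\Psi)\det D_a^2\Psi\qquad\text{almost everywhere on }\{f>0\}.\tag{3.2}$$

Here $D_a^2\Psi$ is the density of the absolutely continuous part of the distributional Hessian. The singular part is positive semidefinite.

THEOREM 1. *If $\nu$ is sustainable for $(\Gamma,\mathcal P,s)$, then*

$$H(\nu)\ge d+\log\det(\Gamma/2)+\log\int_{\mathcal P}e^{-s(y)}\,dy.\tag{3.3}$$

PROOF. Let $\varphi(w)=|w|+\varphi_0(w)$, with $\varphi_0$ bounded and Lipschitz. Let $\mathcal P_0\subset\mathcal P$ be compact and convex with nonempty interior. Apply (3.2) to the probability densities $f=e^{-\varphi}/Z_\varphi$ and $g=e^{-s}1_{\mathcal P_0}/Z_0$. Since $f>0$ everywhere, $\Psi$ is finite and $\nabla\Psi\in\mathcal P_0$ almost everywhere. In particular $\Psi$ is Lipschitz.

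Every positive definite matrix $S$ satisfies

$$\operatorname{tr}S\ge d+\log\det S,\qquad\text{with equality only for }S=I.\tag{3.4}$$

Taking $S=\frac12\Gamma^{1/2}D_a^2\Psi\,\Gamma^{1/2}$ and using (3.2), we obtain almost everywhere

$$\tfrac12\operatorname{tr}(\Gamma D_a^2\Psi)-s(\nabla\Psi)\ge d+\log\det(\Gamma/2)+\log Z_0-\log Z_\varphi-\varphi.\tag{3.5}$$

Let $\Phi=\Psi*k_\delta$, where $k_\delta$ is a smooth probability density supported in the ball of radius $\delta$. Then $\Phi$ is a test function, and $D^2\Phi\succeq(D_a^2\Psi)*k_\delta$. Jensen's inequality gives $s(\nabla\Phi)\le s(\nabla\Psi)*k_\delta$. Hence $\Phi$ satisfies (3.5) at every point, up to an error $\delta\operatorname{Lip}(\varphi)$.

Integrate against $\nu$, use (3.1), let $\delta\downarrow0$, and let $\mathcal P_0$ increase to $\mathcal P$. It follows that $\int\varphi\,d\nu+\log Z_\varphi$ is at least the right side of (3.3).

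Finally, the infimum of $\int\varphi\,d\nu+\log Z_\varphi$ over $\varphi_0$ is $H(\nu)$. This is the Donsker–Varadhan formula [10, Lemma 1.4.3] for the entropy of $\nu$ relative to the density proportional to $e^{-|w|}$. □

**4. The volume bound.** We return to the data of Section 2 and take $s(y)=\theta\cdot y$. The integrand of (3.1) is then the bounded continuous function

$$\mathcal L\Phi=\tfrac12\operatorname{tr}(\Gamma D^2\Phi)-\theta\cdot\nabla\Phi.$$

A *long-run law* of a process is a weak limit point of its time-averaged distributions. Since $\hat h$ is lower semicontinuous and dominates a positive multiple of $|w|$, a bound on average cost gives tightness, and the bound passes to limit points.

PROPOSITION 2. *If a control of (2.4) has finite average cost, every long-run law of $W$ is sustainable.*

PROOF. A test function is nondecreasing in the directions of $\mathcal C$. Thus the terms involving $U$ in Itô's formula, including the jumps, are nonnegative, and

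$$E\int_0^\tau\mathcal L\Phi(W(t))\,dt\le E\Phi(W(\tau))-E\Phi(W(0)).$$

Because the average cost is finite, every large $\tau$ has a $\tau'\in[\tau,\tau+\sqrt\tau]$ with $E|W(\tau')|=O(\sqrt\tau)$. Apply the inequality at $\tau'$ and divide by $\tau$. □

PROPOSITION 3. *Let $\varepsilon=1-\rho\downarrow0$ along a sequence, and suppose that the Markovian networks are run with average cost $O(1/\varepsilon)$. Let $\nu^\varepsilon$ be a long-run law of $\varepsilon MQ$. Then every weak limit of the $\nu^\varepsilon$ is sustainable.*

PROOF. The difficulty is that the covariance depends on the activities in use. Write $\langle Y\rangle=\limsup_\tau\tau^{-1}\int_0^\tau EY(t)\,dt$, and let $C$ denote constants independent of $\varepsilon$. By hypothesis $\langle|Q|\rangle\le C/\varepsilon$. Since $E|Q(t)|$ is Lipschitz in $t$, this implies $E|Q(\tau)|=o(\tau)$.

Put $w=\varepsilon MQ$ and $u(t)=M(\lambda-Rx(t))$. For $\mu\in\mathcal F$ and $x\in\mathcal X$ we have $\mu Rx\le\pi Ax\le1=\mu\lambda$. Thus $u(t)\in\mathcal C$, and its components are nonnegative because the rows of $M$ lie in $\mathcal F$. The drift of $MQ$ is $u-\varepsilon\theta$, so $\langle|u|\rangle\le C\varepsilon$.

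Fix a test function, and put $F_j=\frac12\operatorname{tr}(M\Gamma^jM'D^2\Phi)$. The vector function $F$ is bounded and Lipschitz. By Taylor's formula and the inequality $\nabla\Phi\cdot u\ge0$, the drift of $\varepsilon^{-2}\Phi(w(t))$ is at least

$$\mathcal L\Phi(w(t))+(x(t)-x^*)\cdot F(w(t))-C\varepsilon.\tag{4.1}$$

The expected time average of that drift tends to zero. It remains to bound the average of the middle term.

Let $T=\varepsilon^{-3/2}$ and $\bar x(t)=T^{-1}\int_0^Tx(t+a)\,da\in\mathcal X$. By Assumption 1, $x^*$ is the only point of $\mathcal X$ with $Rx=\lambda$. Hoffman's error bound [17] therefore gives $|\bar x-x^*|\le C|R\bar x-\lambda|$. Also, $Q(t+T)-Q(t)$ equals $T(\rho\lambda-R\bar x(t))$ plus a martingale increment of mean size at most $C\sqrt T$. Hence

$$\langle|\bar x-x^*|\rangle\le C\left(\frac1{\varepsilon T}+\frac1{\sqrt T}+\varepsilon\right)\le C\varepsilon^{1/2}.$$

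Similarly, for $0\le a\le T$,

$$E|w(t+a)-w(t)|\le C\varepsilon\left(\sqrt T+\varepsilon T+E\int_t^{t+T}|u|\right),$$

and the long-run average of the right side is at most $C\varepsilon^{1/4}$.

Replacing the middle term of (4.1) by its mean over $[t,t+T]$ changes its average over $[0,\tau]$ by $O(T/\tau)$. That mean is bounded in absolute value by

$$C|\bar x(t)-x^*|+\frac CT\int_0^T|w(t+a)-w(t)|\,da.$$

Consequently $\int\mathcal L\Phi\,d\nu^\varepsilon\le C\varepsilon^{1/4}$, and the proposition follows. □

If $\gamma$ is the gauge of a compact convex set $\mathcal S\subset\mathbb R^k$ that contains $0$, then

$$\int e^{-\gamma(w)/t}\,dw=k!\,t^k\operatorname{vol}\mathcal S,\qquad t>0.\tag{4.2}$$

THEOREM 2. *Every sustainable law, and in particular every law obtained in Proposition 2 or 3, has entropy at least*

$$H_0=d+\log\left[\det(\Gamma/2)\,d!\operatorname{vol}\mathcal D\right].$$

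*If $\Gamma\mathcal P\subset\mathcal W$, some control of (2.4) has a stationary law with entropy $H_0$. This inclusion holds for every single-hop network.*

PROOF. The bound follows from Theorem 1 and (4.2).

For attainment, choose coordinates with $\Gamma=I$. Let $W$ be Brownian motion with drift $-\theta$, normally reflected in the convex cone $\mathcal P$ [33]. The inward normals of $\mathcal P$ lie in $\mathcal C$, so $W$ satisfies (2.4). It is reversible with density proportional to $e^{-2\theta\cdot w}$ on $\mathcal P$. This density has $E[\theta\cdot W]=d/2$ and entropy $H_0$.

In a single-hop network $\Sigma=2\operatorname{diag}(\lambda)$. Raising a negative component of a feasible $\mu$ to zero preserves feasibility, so $\lambda_i\mu_i\ge0$ for $\mu\in\mathcal F$. Thus $M\Sigma\mu'\in\mathcal W$, which is the inclusion. □

For a $k\times d$ matrix $N$ of rank $k\ge1$ and a point $y\in\mathbb R^d$, define

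$$\mathcal D(N,y)=\{\eta\in\mathbb R^k:y+N'\eta\in\mathcal D\},$$

$$v(N,y)=\frac k2\left(\det(N\Gamma N')\,\frac{\operatorname{vol}\mathcal D(N,y)}{\operatorname{vol}N\mathcal K}\right)^{1/k}.\tag{4.3}$$

Then $v(I,0)=V_0$. If $k=1$ and $NM$ is a nonnegative member of $\mathcal F$, then $v(N,0)$ is (1.1). Let $V_*$ be the supremum of (4.3) over $k$, $N$ and $y$. Put $c_k=(k/e)(k!)^{-1/k}$, and note that $c_k\ge1/e$.

THEOREM 3. *For every $N$ and $y$,*

$$\min\left\{V,\ \liminf_{\rho\uparrow1}(1-\rho)J(\rho)\right\}\ge\max\{v(N,0),\ c_kv(N,y)\}.\tag{4.4}$$

*In particular, both quantities on the left are at least $V_0$ and at least $V_*/e$. Moreover, $V=V_0$ if and only if $\mathcal K$ is a positive multiple of $\Gamma\mathcal D$.*

PROOF. By Propositions 2 and 3, it suffices to bound $c=\int\hat h\,d\nu<\infty$ for a sustainable $\nu$. Theorem 2 shows that $\nu$ has a density, so $c>0$. We may assume that $\mathcal D(N,y)$ has positive volume.

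Let $\nu_N$ be the image of $\nu$ under $N$. Apply (3.1) to functions of the form $ky\cdot w+\Phi(Nw)$. This shows that $\nu_N$ is sustainable for

$$N\Gamma N',\qquad\mathcal P_N=\{\eta:ky+N'\eta\in\mathcal P\},\qquad s_N(\eta)=\theta\cdot(ky+N'\eta).$$

Theorem 1 gives $H(\nu_N)\ge k+\log[\det(N\Gamma N'/2)\,Z]$, where $Z=\int_{\mathcal P_N}e^{-s_N}$. Since $s_N\le k$ on $k\mathcal D(N,y)$, we have $Z\ge(k/e)^k\operatorname{vol}\mathcal D(N,y)$. When $y=0$, (4.2) gives $Z=k!\operatorname{vol}\mathcal D(N,0)$.

On the other hand, the gauge of $N\mathcal K$ has mean at most $c$ under $\nu_N$. Nonnegativity of relative entropy and (4.2), with $t=c/k$, give

$$H(\nu_N)\le k+\log\left[k!\,(c/k)^k\operatorname{vol}N\mathcal K\right].$$

Comparing the two bounds proves (4.4).

For the equality statement, take $\Gamma=I$ and scale $h$ so that $\operatorname{vol}\mathcal K=\operatorname{vol}\mathcal D$. Then $V_0=d/2$. If $\mathcal K=\mathcal D$, the control in Theorem 2 has cost $E[\theta\cdot W]=d/2$.

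Conversely, suppose that $V=d/2$. By Proposition 2 and tightness, there is a sustainable $\nu$ with $\int\hat h\,d\nu\le d/2$. Let $f$ be the density proportional to $e^{-2\hat h}$. Theorem 2 shows that the entropy of $\nu$ relative to $f$ is at most zero, so $\nu$ has density $f$.

Let $\nabla\Psi$ carry $f$ to the density proportional to $e^{-\theta\cdot y}$ on $\mathcal P$. Then $\int f\,\theta\cdot\nabla\Psi=d$. Equation (3.2) reads

$$\log\det(\tfrac12D_a^2\Psi)=\theta\cdot\nabla\Psi-2\hat h,\tag{4.5}$$

and the right side has mean zero under $f$.

To apply (3.1) we truncate $\Psi$. With $\Psi^*$ its convex conjugate, put

$$\Psi_t(w)=\sup_{y\in t\mathcal D}[y\cdot w-\Psi^*(y)].$$

Mollifications of $\Psi_t$ are test functions. On a compact subset of $\operatorname{int}\mathcal W$, the subgradients of $\Psi$ form a bounded subset of $\mathcal P$, so $\Psi_t=\Psi$ there for large $t$. Also, $\theta\cdot\nabla\Psi_t\le\theta\cdot\nabla\Psi$ almost everywhere on $\mathcal W$, because the two gradients agree where $\theta\cdot\nabla\Psi\le t$.

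Apply (3.1), remove the mollification, and exhaust $\operatorname{int}\mathcal W$ by compact sets. For the nonnegative measure $\Delta\Psi$ we obtain

$$\tfrac12\int_{\operatorname{int}\mathcal W}f\,d(\Delta\Psi)\le d.$$

By (3.4) and (4.5), the absolutely continuous part alone contributes at least $d$. Hence the singular part vanishes and $D_a^2\Psi=2I$. Thus $\nabla\Psi(w)=2w+b$ for some $b$, and $\mathcal W+b=\mathcal P$. Both sets are cones and $\mathcal P$ contains no line, so $\mathcal W=\mathcal P$ and $b=0$. Now (4.5) gives $\hat h(w)=\theta\cdot w$ on $\mathcal P$, which means that $\mathcal K=\mathcal D$. □

**5. Volume is the only obstruction, up to logarithms.** Choose coordinates with $\Gamma=I$. Write $\mathcal K=\operatorname{conv}\{0,a_1,\dots,a_m\}$, where $a_i$ is the $i$th column of $M$ divided by $h_i$. Let $g_1,\dots,g_p$ generate the extreme rays of $\mathcal C$.

A number $\kappa\ge\max\{3,m,p\}$ is a *condition number* if $\mathcal K$ and $\mathcal D$ can be multiplied by positive constants so that both of the following hold:

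(i) Each lies in the unit ball and contains a ball of radius $1/\kappa$.

(ii) The center $w^\circ$ of the ball in $\mathcal K$ belongs to $\mathcal C$.

A condition number exists whenever $\mathcal C$ meets the interior of $\mathcal W$. Otherwise some $y\ne0$ is nonnegative on $\mathcal C$ and nonpositive on $\mathcal W$. In that case (2.4) has no admissible control, because $y\cdot B(t)$ is unbounded above.

THEOREM 4. *There is an absolute constant $C$ such that every model with condition number $\kappa$ satisfies*

$$V_*/e\le V\le C(\log\kappa)^6\,V_*.$$

The lower bound is part of Theorem 3. In the rest of this section, $C$ denotes absolute constants.

Multiplying $h$ by a constant multiplies $V$ and $V_*$ by that constant. Multiplying $\theta$ by $a>0$ divides both by $a$; for $V$, replace $W(t)$ by $a^{-1}W(a^2t)$. We may therefore assume that $\mathcal K$ and $\mathcal D$ themselves satisfy (i) and (ii). Then $\theta\cdot y\ge|y|$ on $\mathcal P$, and so

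$$\theta+z\in\mathcal C\quad\text{whenever }|z|\le1.\tag{5.1}$$

Also, $V_*\ge V_0\ge1/(2\kappa)$.

A manager can either store a random displacement or cancel it with spare capacity. These options correspond to two sets of $d\times d$ matrices, in which $u_i$ and $w_j$ range over $\mathbb R^d$:

$$\mathcal A=\Big\{\sum_ia_iu_i':\sum_i|u_i|\le1\Big\},\qquad\mathcal B=\Big\{\sum_jg_jw_j':\theta-\sum_j|w_j|g_j\in\mathcal C\Big\}.$$

Both sets are compact, convex and symmetric. The next proposition says that when all the volume bounds are small, the identity can be divided between the two options at any exchange rate.

PROPOSITION 4. *Let $\Lambda^2=C_1(\log\kappa)^3V_*$, where $C_1\ge1$ is a sufficiently large absolute constant. Then $I\in\Lambda(t^{-1}\mathcal A+t\mathcal B)$ for every $t>0$.*

PROOF. Under the trace pairing, the support functions of $\mathcal A$ and $\mathcal B$ at a matrix $S$ are

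$$\alpha=\max_i|S'a_i|,\qquad\beta=\min\{\theta\cdot y:y\cdot g_j\ge|S'g_j|\text{ for all }j\}.$$

The second formula is linear programming duality. Both numbers are positive when $S\ne0$. By separation it suffices to prove $\operatorname{tr}S\le\Lambda\sqrt{\alpha\beta}$ for such $S$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $S$, and choose $k$ to maximize $k\sigma_k$. Then

$$\operatorname{tr}S\le(1+\log d)\,k\sigma_k.$$

Put $N=O'S'$, where the columns of $O$ are the first $k$ right singular vectors. Then $\det NN'\ge\sigma_k^{2k}$, and $|Nz|\le|S'z|$ for all $z$.

Let $y$ attain $\beta$, and let $b_0=\sqrt{2\log4p}$. By a union bound, the set

$$\Xi=\{\xi\in\mathbb R^k:|\xi\cdot Ng_j|\le b_0\,y\cdot g_j\text{ for all }j\}$$

has standard Gaussian measure at least $1/2$. Its volume is therefore at least $(2\pi)^{k/2}/2\ge1$. For $\xi\in\Xi$, both points $y\pm N'\xi/b_0$ lie in $\mathcal P$, and hence in $2\beta\mathcal D$. Thus

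$$\operatorname{vol}\mathcal D\big(N,y/(2\beta)\big)\ge(2\beta b_0)^{-k}.$$

For a standard Gaussian $\xi$, the support function of $N\mathcal K$ at $\xi$ has mean at most $\alpha\sqrt{2\log(m+1)}$. Urysohn's inequality says that a ball has the greatest volume among convex bodies of given mean width. It yields

$$(\operatorname{vol}N\mathcal K)^{1/k}\le C\alpha\sqrt{\log\kappa}\,/k.$$

Substitution in (4.3) gives $(k\sigma_k)^2\le C\alpha\beta V_*\log\kappa$. Since $d\le m\le\kappa$, the proposition follows. □

PROOF OF THEOREM 4. We construct a control that stores each displacement at first and cancels it gradually as it ages.

*Step 1: Time scales.* Let $z$ be a unit vector. Writing $z=\kappa[(w^\circ+z/\kappa)-w^\circ]$ shows that $zz'\in2\kappa\mathcal A$. Writing $z=\frac12[(\theta+z)-(\theta-z)]$ and using (5.1) shows that $zz'\in\mathcal B$. Hence $I\in2\kappa d\,\mathcal A$ and $I\in d\,\mathcal B$.

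Let $q_0=\lceil\log_2(8\kappa^5)\rceil$, so that $\Lambda2^{q_0/2}\ge2\kappa d$. By Proposition 4 there are matrices $F_q$, for $-q_0\le q\le q_0$, with

$$F_q\in\Lambda2^{-q/2}\mathcal A,\qquad I-F_q\in\Lambda2^{q/2}\mathcal B,\qquad F_{-q_0}=I,\qquad F_{q_0}=0.$$

From now on $q$ ranges from $-q_0$ to $q_0-1$. We can write

$$F_q=\sum_ia_iu_{iq}',\qquad\sum_i|u_{iq}|\le\Lambda2^{-q/2},\tag{5.2}$$

$$F_{q+1}-F_q=\sum_jg_jw_{jq}',\qquad3\Lambda2^{q/2}\theta-\sum_j|w_{jq}|g_j\in\mathcal C.\tag{5.3}$$

*Step 2: One cycle.* Set $B(t)=0$ for $t\le0$. Let $B_q(t)$ be the average of $B$ over $[t-2^{q+1},t-2^q]$, and let $B_{-q_0-1}=B$. Define

$$X(t)=B(t)+\sum_q(F_{q+1}-F_q)B_q(t)=\sum_qF_q\,[B_{q-1}(t)-B_q(t)].\tag{5.4}$$

The two expressions agree by summation by parts. The last bracket is an average of past increments of $B$ over intervals of length at most $2^{q+1}$. The derivative of $B_q$ is $2^{-q}$ times such an increment.

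Let $T=6\kappa^2$. Let $\tau$ be the smaller of $T$ and the first time $t$ at which

$$|z\cdot(B(t)-B(t'))|\ge b\,2^{q/2}|z|$$

for some $q$, some $t'\in[t-2^{q+1},t]$, and some nonzero $z$ among the $u_{iq}$ and $w_{jq}$.

For each $q$, cover $[0,T]$ by intervals of length $2^{q+2}$ that overlap by half. For a given $z$ and a given interval, the inequality occurs within that interval with probability at most $4e^{-b^2/32}$, by the reflection principle. There are at most $\kappa^C$ cases in all. We may thus take $b=C\sqrt{\log\kappa}$ so that $P(\tau=T)\ge1/2$.

Put $c=2q_0b\Lambda$ and $w_0=b\sum_{i,q}2^{q/2}|u_{iq}|a_i$. For $t\le\tau$, relations (5.2)–(5.4) give

$$w_0+X(t)\in2c\,\mathcal K,\qquad|X(t)|\le c,\qquad\frac d{dt}(X-B)(t)+3c\theta\in\mathcal C.\tag{5.5}$$

*Step 3: Restarting.* At time $\tau$, begin a new cycle driven by $B(\tau+\cdot)-B(\tau)$, and continue in this way. The cycles are independent and identically distributed. Each leaves a residue $X(\tau)+\kappa cw^\circ$, which lies in $\kappa c\,\mathcal K$ by (5.5).

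Residues are processed in order of creation, each being shrunk linearly to zero over $\kappa$ time units. Let $Y(t)$ be the sum of what remains of them, and let $\Theta(t)$ be the processing time still required. Then $Y(t)\in c\,\Theta(t)\mathcal K$, and $|\dot Y|\le c$ between restarts.

Let $W=w_0+X+Y$, where $X$ refers to the current cycle. This process is adapted, lies in $\mathcal W$, and satisfies $\hat h(W)\le2c+c\,\Theta$. Its jumps equal $\kappa cw^\circ\in\mathcal C$. Between jumps, $W(t)-B(t)+4c\theta t$ is absolutely continuous with derivative in $\mathcal C$, by (5.1) and (5.5). Hence $W$ satisfies (2.4) with $4c\theta$ in place of $\theta$.

*Step 4: The cost.* The process $\Theta$ is the workload of a single-server queue with service times $\kappa$ and interarrival times distributed as $\tau$. Its waiting times are dominated by those of the Lindley recursion with equally likely steps $\kappa$ and $-2\kappa$. By Kingman's inequality [20], their mean is at most $9\kappa/4$. The arrival rate is at most $2/T$, so the long-run mean of $\Theta$ is at most

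$$\frac2T\left(\frac{9\kappa^2}4+\frac{\kappa^2}2\right)\le1.$$

The average cost is thus at most $3c$. Scaling the drift back to $\theta$ gives

$$V\le12c^2=48\,q_0^2b^2\Lambda^2\le C(\log\kappa)^6V_*.\qquad\square$$

**6. Networks at arbitrary load.** We now drop Assumptions 1 and 2 and consider a single Markovian network with arrival rates $\lambda_i>0$ for all $i$. Define

$$s(y)=\max_{x\in\mathcal X}y\cdot(Rx-\lambda),\qquad G(\lambda)=\prod_i\lambda_i\int_{\mathbb R^m}e^{-s(y)}\,dy.$$

If $\lambda$ is interior to the capacity region $R\mathcal X$, the integral is $m!$ times the volume of the polar of $R\mathcal X-\lambda$. Up to normalization, its logarithm is the universal barrier [28] of that region.

For a queueing network, let $\beta_i\lambda_i$ be the largest total rate, over $x\in\mathcal X$, at which jobs can enter buffer $i$. Let $\bar\beta$ be the average of the $\beta_i$. In a single-hop network $\bar\beta=1$. We write $\mathsf H$ for Shannon entropy.

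THEOREM 5. *Suppose that $\lambda_i>0$ for all $i$.*

(a) *Under any policy for which $Q$ is stationary with finite mean,*

$$\mathsf H(Q)\ge\log G(\lambda)-m\qquad\text{and}\qquad\prod_i(1+EQ_i)\ge e^{-2m}G(\lambda).$$

(b) *In a queueing network with $\lambda$ interior to $R\mathcal X$, some policy has a stationary law with finite mean and*

$$\mathsf H(Q)\le\log G(\lambda)+m\left[1+\log(3\bar\beta/2)\right].$$

PROOF. (a) Let $\xi$ have independent standard exponential components, independent of $Q$. Given a test function $\Phi$ for $\mathcal P=\mathbb R^m$, put $f(q)=E\Phi(q-\xi)$. Lack of memory and convexity give $\partial_{ii}f(q+te_i)\ge e^{-t}\partial_{ii}f(q)$ for $t\ge0$. Since $\int_0^1(1-t)e^{-t}\,dt=1/e$,

$$f(q+e_i)-f(q)\ge\partial_if(q)+e^{-1}\partial_{ii}f(q).$$

For all other jumps use $f(q+v)-f(q)\ge v\cdot\nabla f(q)$. Whatever activities are chosen, the drift of $f(Q)$ is then at least

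$$-s(\nabla f(Q))+e^{-1}\sum_i\lambda_i\partial_{ii}f(Q).$$

By stationarity and Jensen's inequality, the law of $Q-\xi$ is sustainable for $((2/e)\operatorname{diag}(\lambda),\mathbb R^m,s)$. Theorem 1 gives $H(Q-\xi)\ge\log G(\lambda)$.

Now $H(Q-\xi)\le\mathsf H(Q)+H(\xi)=\mathsf H(Q)+m$, which proves the first inequality. The second follows from $\mathsf H(Q_i)\le1+\log(1+EQ_i)$.

(b) We use a maximum pressure policy [34, 9]. In state $q$, choose $x$ attaining $s(q/\lambda)$, where division is componentwise. An activity whose input buffer is empty has a nonpositive coefficient in this maximization, so it can be left idle.

The drift of $\frac12\sum_iq_i^2/\lambda_i$ is $-s(q/\lambda)$ plus $\frac12\sum_i\lambda_i^{-1}(\text{jump rate of }Q_i)$. The second term is bounded, and $s$ dominates a positive multiple of the norm. Foster's criterion therefore gives a stationary law with finite mean. In that law the mean rates of entry to and exit from each buffer are equal, and the drift inequality gives $Es(Q/\lambda)\le m\bar\beta$.

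Let $\zeta$ be independent and uniform on $[0,1]^m$, and put $Y=(Q-\zeta)/\lambda$. Since $s$ is subadditive and $s(-\zeta/\lambda)\le\sum_i\beta_i\zeta_i$, we have $Es(Y)\le mt$ with $t=3\bar\beta/2$. Hence

$$\mathsf H(Q)-\sum_i\log\lambda_i=H(Y)\le m+\log\int e^{-s/t}=m+m\log t+\log\int e^{-s}.\qquad\square$$

For single-hop networks, the least entropy thus lies between $\log G(\lambda)-m$ and $\log G(\lambda)+1.41\,m$, whatever the load and the shape of the capacity region.

The theorem also gives the workload dimension a meaning that does not refer to a Brownian model. Suppose that $\lambda>0$ satisfies Assumptions 1 and 2. By linear programming duality, as in Proposition 1, the polyhedral function $s\ge0$ vanishes exactly on the cone generated by $\mathcal F$. For arrival vector $\rho\lambda$ with $\rho$ near one, the corresponding function is comparable to the distance from that cone plus $(1-\rho)|y|$. Thus $G(\rho\lambda)$ is of order $(1-\rho)^{-d}$. For such a queueing network, the least stationary entropy is $d\log\frac1{1-\rho}+O(1)$.

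**7. Two examples.** Consider first a Jackson network with $m$ stations and transient routing matrix $P$. Let $\gamma=\lambda+P'\gamma$ be the vector of flow rates, assumed positive, and let station $i$ serve at rate $\gamma_i$. Without deliberate idling, $(1-\rho)EQ_i\to1$ for every $i$. By idling servers, a manager can move congestion from one buffer to another. The next result limits what can be gained.

PROPOSITION 5. *Let $L=\operatorname{diag}(\gamma)(I-P)$. Suppose that, under some family of policies, the long-run mean queue lengths multiplied by $1-\rho$ converge to finite limits $z_1,\dots,z_m$. Then*

$$\prod_iz_i\ge\frac{\det\frac12(L+L')}{\det L}\ge2^{-m}.$$

PROOF. Here $A=I$, $R=L'$, $d=m$ and $\Sigma=L+L'$. Add a vertex $0$ for the outside world, and let $P_{i0}$ be the exit probability.

By the matrix-tree theorem, $\det L$ is a sum over spanning trees directed toward $0$, with edge weights $\gamma_iP_{ij}$. Likewise, $\det\Sigma$ is a sum over the same trees without direction. The weights are then $\gamma_iP_{ij}+\gamma_jP_{ji}$ between stations, and $\gamma_iP_{i0}+\lambda_i$ on edges to $0$. Termwise comparison gives $\det\Sigma\ge\det L>0$, which proves the second inequality.

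Both assumptions of Section 2 therefore hold. In the coordinates $M=I$, we have $\mathcal D=\{y:Ly\ge0,\ e\cdot Ly\le1\}$. Hence $m!\operatorname{vol}\mathcal D=1/\det L$ and $m!\operatorname{vol}\mathcal K=1/\prod_ih_i$. Theorem 3 gives

$$h\cdot z\ge m\left(\frac{\det(\Sigma/2)}{\det L}\prod_ih_i\right)^{1/m}$$

for every $h>0$. Minimizing the left side subject to $\prod_ih_i=1$ proves the first inequality. □

When $L$ is symmetric, the geometric mean cannot be reduced at all. With $h=e$, these networks have $\Gamma\mathcal D=2\mathcal K$, so equality in Theorem 3 occurs in every dimension.

Our second example is the network with a negative workload coefficient in Section 6 of [14]. It has $d=1$, $M=(3/4,-1/4)$ and $\theta=1$. Thus $\hat h(w)=c_+w^++c_-w^-$, where $c_+=4h_1/3$ and $c_-=4h_2$.

This is the one-dimensional make-to-stock problem, for which reflection at a fixed level is optimal [36]. The stationary workload is then a shifted exponential variable, whose mean before the shift is $\Gamma/2$. Optimizing the shift gives

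$$V=\frac\Gamma2\,c_-\log\left(1+\frac{c_+}{c_-}\right),\qquad\text{whereas}\qquad V_*=\frac\Gamma2\,\frac{c_+c_-}{c_++c_-}.$$

If $\kappa=c_+/c_-\ge3$, then $\kappa$ is a condition number and $V\ge V_*\log\kappa$. So Theorem 4 needs at least one logarithm. We do not know the best exponent.

**8. The grid network of Laws.** Section 7 of [14] treats a $2\times3$ array of servers due to Laws. We consider the $\ell\times\ell$ array, with $\ell\ge2$ and exponential service times of mean one.

Horizontal jobs arrive at rate $\rho\ell/2$ and wait in a common buffer. Any server in the first column may take such a job, which then visits the remaining servers of that row in order. Vertical jobs arrive at the same rate and traverse columns in the same way. The manager controls routing, sequencing and idling, and $h=e$.

The unique nominal plan sends flow $1/2$ along every row and column, so every activity is used. The optimal dual variables $\pi$ are the nonnegative $\ell\times\ell$ arrays whose row and column sums all equal $1/\ell$. The component of $\mu$ for a buffer is the sum of $\pi$ over the remaining route. Hence $\mathcal F$ is a copy of the Birkhoff polytope, and $d=(\ell-1)^2+1$.

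A completion at server $(i,j)$ lowers $\mu Q$ by $\pi_{ij}$. Therefore $\mu\Sigma\mu'\ge\sum\pi_{ij}^2$ on the span of $\mathcal F$, and Assumption 2 holds. For $\mu\in\mathcal F$ we have

$$\mu\Sigma\mu'=\sum_{i,j}\pi_{ij}^2+\frac1\ell\le\frac2\ell,\qquad\max_i\mu_i=\frac1\ell.$$

Thus the single-cut bound (1.1) never exceeds one, for any $\ell$.

PROPOSITION 6. *For the $\ell\times\ell$ network,*

$$\frac{(\ell-1)^4}{11\,\ell^2}\le\liminf_{\rho\uparrow1}(1-\rho)J(\rho)\le\limsup_{\rho\uparrow1}(1-\rho)J(\rho)\le\ell^2.$$

PROOF. For the upper bound, assign each arrival a uniformly random route, and serve jobs in order of arrival at each server. The resulting network has product form [18], with mean population $\ell^2\rho/(1-\rho)$.

For the lower bound, let $k=(\ell-1)^2$. Use coordinates $y=(t,u)\in\mathbb R\times\mathbb R^k$ defined by

$$\pi_{ij}=t/\ell^2+(\partial u)_{ij},\qquad(\partial u)_{ij}=u_{ij}-u_{i-1,j}-u_{i,j-1}+u_{i-1,j-1},$$

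where $u_{ij}=0$ if $i$ or $j$ equals $0$ or $\ell$. Then $\theta\cdot y=t$. We apply (4.4) to the section $t=1$, taking $y=(1,0)$ and $N'u=(0,u)$.

The quadratic form of $N\Gamma N'$ is $\sum(\partial u)_{ij}^2$. Its determinant $\delta$ is a positive integer, and $\partial$ multiplies $k$-dimensional volume by $\sqrt\delta$. The image under $\partial$ of $\mathcal D(N,y)$ contains a central $k$-dimensional section of the cube $[-\ell^{-2},\ell^{-2}]^{\ell^2}$. By Vaaler's theorem [35], such a section has volume at least $(2/\ell^2)^k$. Consequently

$$\det(N\Gamma N')\operatorname{vol}\mathcal D(N,y)\ge\sqrt\delta\,(2/\ell^2)^k\ge(2/\ell^2)^k.$$

For a horizontal job waiting at server $(i,j+1)$, the remaining sum of $\pi$ is $(\ell-j)t/\ell^2+u_{i-1,j}-u_{ij}$. Vertical jobs give the differences in the other direction. The nonzero columns of $NM$ therefore form the reduced incidence matrix of a grid graph, with $k$ vertices of degree four and with the boundary merged into a root.

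The polytope $N\mathcal K$ is covered by the simplices spanned by $0$ and $k$ independent columns. Each has volume $1/k!$ and corresponds to a spanning tree. There are at most $4^k$ spanning trees, since a tree is determined by the edge leading from each vertex toward the root. Hence $\operatorname{vol}N\mathcal K\le4^k/k!$, and

$$c_k\,v(N,y)\ge\frac k{e\,(k!)^{1/k}}\cdot\frac k2\cdot\frac2{\ell^2}\cdot\frac{(k!)^{1/k}}4=\frac{k^2}{4e\,\ell^2}\ge\frac{(\ell-1)^4}{11\,\ell^2}.\qquad\square$$

In heavy traffic, then, dynamic routing and sequencing together improve on random routing in this network by a factor that stays bounded as the array grows.
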